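# Tabular RL-STaR without the Markov Assumption: Rare Context Resets Repair Reasoning Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-taught reasoner (STaR) retrains a model on those of its own chains of thought that end in the right answer. Chang et al. (2024) proved that this removes wrong intermediate steps when the model sees only the previous step. They also gave an example in which a full-context model keeps its wrong steps. We show that in their setting the Markov restriction is unnecessary, and that it costs exponential time. We study tabular full-context learners whose context is occasionally reset to the current step during sampling.

For symmetric pre-trained models with $N$ steps, step accuracy parameter $\delta\in(0,1)$ and exact fitting, we prove three results. (1) Resetting any fixed fraction of the rollouts once, at a random step, repairs all steps to any fixed accuracy in $O(N^2)$ iterations. (2) Under an arbitrary schedule, a step is repaired if and only if the context is reset there infinitely often. (3) If each iteration resets each position with a fixed probability $r$, training takes $\max(\delta,1-r)^{-N+o(N)}$ iterations, and the Markov algorithm is the case $r=1$. With finite samples, resets need polynomially many rollouts while the Markov algorithm needs exponentially many. Finally, for reversible tasks and exact fitting, we extend recovery to non-Markov, non-uniform pre-trained models under a per-step majority condition that allows confidently wrong steps.

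## 1 Introduction

A reward for the final answer does not say which intermediate steps were right. STaR (Zelikman et al., 2022) nevertheless trains on every sampled chain of thought (CoT) that reaches the right answer, including chains whose errors happen to cancel. On long problems with few possible answers, almost all accepted chains can be of this kind. A theory of STaR should explain when these errors disappear and how long that takes.

Chang et al. (2024) introduced the RL-STaR model for this purpose. They prove convergence to the correct chain for a learner that sees only the previous step. They also exhibit a full-context learner that keeps its errors forever, and conclude that the Markov property is needed.

Both extremes have a defect. The full-context learner corrects itself at the last step, which leaves no pressure on earlier steps. The Markov learner receives a signal that is weakened by every other step, and is therefore exponentially small.

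We analyze a family of learners between these extremes. The model keeps its whole context, except that during sampling the context is sometimes *reset*: everything before the current step is discarded. The continuation after a reset has already learned to compensate for its own errors. Its success therefore depends only on the state it was handed, and the final reward acts as a reward for that one step.

### 1.1 Our Contributions

All learners below are tabular. Items 1–4 use the task and the symmetric pre-trained models of Chang et al., with a fixed number of states. All items except item 4 assume exact fitting.

1. **Removing the Markov Assumption: *Can a learner that almost always sees everything still lose its wrong steps?*** Yes. If a fraction $\lambda>0$ of the rollouts is reset once, the reward increases monotonically, and $O(N^2/\lambda)$ iterations reach any fixed accuracy on whole chains (Theorem 4.3).

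2. **Persistence of Incorrect Steps: *Which steps are repaired?*** Exactly those at which the context is reset infinitely often (Theorem 4.4).

3. **Convergence Speed: *How often should the model forget?*** Suppose each iteration resets each position with probability $r$. The expected training time is polynomial exactly when $N^{-O(1)}\le r\le O(\log N/N)$ (Theorem 4.5). A left-to-right schedule is optimal up to a factor $O(\log\log N)$ (Theorem 4.6).

4. **Finite Samples: *Does the gap survive sampling noise?*** With resets, $O(N^4\log\log N)$ rollouts recover the correct chains exactly, with high probability. The Markov algorithm stays near chance unless it uses $e^{\Omega(N)}$ rollouts (Theorem 4.7).

5. **Conditions on Pre-trained Models: *Must the correct step already be the most likely one?*** No. For tasks whose steps are permutations, a majority condition averaged over questions gives recovery on every question. For fixed margins this takes $O(N\log N)$ iterations (Theorem 4.9).

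## 2 Related Works

### 2.1 Theories of Outcome-Based Training

The closest work is Chang et al. (2024). We use their task and their family of pre-trained models, and our identity (3) is their two-step recursion.

Barzilai et al. (2026) prove that outcome rewards recover a correct composition when each correct step has a uniform advantage. Their bound grows with the inverse of that advantage, which is exponentially small for parity. Ran-Milo et al. (2026), Huang et al. (2026) and Rajaraman et al. (2026) reach long problems with the help of easy or short instances. Jia, Rakhlin and Xie (2025) show that outcome and process supervision are statistically comparable under a coverage assumption.

### 2.2 Context Restrictions and Faithfulness

Yu et al. (2026) find experimentally that outcome rewards need not make a CoT verifiable or causally important. Viteri et al. (2024) predict the answer from the CoT with the question hidden. Aghajohari et al. (2025) reset the context at fixed chunk boundaries, keeping the query, to reduce cost. Jia, Benton and Easley (2026) modify training so that information passes through the CoT. Restricting the context is thus an existing idea. Our contribution is to determine, in the RL-STaR model, which errors it removes and how fast.

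### 2.3 Tools from Other Fields

A reset joins the beginning of one accepted chain to the end of another, like genetic crossover. Livnat et al. (2008) argued that recombination favors components that work with many partners, which is the intuition here. The proof of Theorem 4.3 uses a covariance identity of the kind due to Price (1970). Our correlation estimates use the random-cluster representation of the Potts model (Edwards and Sokal, 1988) and the FKG inequality (Fortuin et al., 1971).

## 3 Theoretical Framework

### 3.1 Problem Formulation

A trajectory is $(S_0,\dots,S_N)\in[M]^{N+1}$, with $M,N\ge2$. The question $S_0$ is uniform. States are labeled so that the ground-truth trajectory for question $x$ is $(x,\dots,x)$. A trajectory is *accepted* if $S_N=S_0$. The algorithm never compares labels across steps, apart from checking the answer.

The model is trained on accepted trajectories and on all their left truncations. Thus, given a data law $Q$, it learns the conditional law of $S_n$ given $S_l,\dots,S_{n-1}$ for all $l<n$.

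A *reset at $n$* discards $S_0,\dots,S_{n-1}$ once $S_n$ has been generated. Let $C=\{c_1<\dots<c_{k-1}\}\subseteq[N-1]$, with $c_0=0$ and $c_k=N$. Sampling with resets at $C$ has the law

$$
Q^C(s)=\frac1M\prod_{i=1}^{k}Q\big(s_{c_{i-1}+1},\dots,s_{c_i}\mid S_{c_{i-1}}=s_{c_{i-1}}\big). \tag{1}
$$

We call the intervals $[c_{i-1},c_i]$ the *segments* of $C$.

**Algorithm 1 (RL-STaR with context resets).** The inputs are a pre-trained law $P_0$ and a schedule $C_1,C_2,\ldots\subseteq[N-1]$.

1. Sample from $P_0$, and let $Q_1$ be the law of the accepted trajectories.
2. For $t\ge1$, fit the model to $Q_t$ and sample from $P_t=Q_t^{C_t}$. Let $Q_{t+1}$ be the law of the accepted trajectories.

The expected reward is $J(P_t)=P_t(S_N=S_0)$.

### 3.2 Settings of the Analysis

The schedule $C_t=[N-1]$ is the Markov algorithm of Chang et al. The schedule $C_t=\emptyset$ is the full-context learner of their Section 6.1. Every schedule uses the same question–answer pairs. None uses intermediate labels or shorter problems.

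## 4 Theoretical Results

### 4.1 Notations

Let $P[\alpha]=\alpha I+\frac{1-\alpha}{M}\mathbf 1\mathbf 1^\top$, so that $P[\alpha]P[\alpha']=P[\alpha\alpha']$. For a law $Q$, define the correlation

$$
\rho_Q(a,b)=\frac{M\,Q(S_a=S_b)-1}{M-1}.
$$

- $\delta_{t,n}=\rho_{Q_t}(n-1,n)$ measures the accuracy of transition $n$.
- $y_{t,n}=\rho_{Q_t}(0,n)=\rho_{Q_t}(n,N)$ measures the accuracy of state $n$.
- $\theta_t=\sum_{n=1}^N(1-\delta_{t,n})$ is the total error.
- $T_\varepsilon=\min\{t\ge1:\theta_t\le\varepsilon\}$, where throughout $0<\varepsilon\le\frac12$.

### 4.2 Standing Assumptions

**Assumption 4.1 (Symmetric pre-trained model).** $P_0$ is a Markov chain with transitions $P[\delta_{0,n}]$, where $0<\delta_{0,n}<1$. We write $\delta=\min_n\delta_{0,n}$, and call $P_0$ *homogeneous* if all $\delta_{0,n}$ equal $\delta$.

**Assumption 4.2 (Exact fitting).** $Q_{t+1}$ is exactly $P_t$ conditioned on acceptance, and the model reproduces its conditional laws exactly.

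Under these assumptions, resets preserve the law of each consecutive pair of states. So $\theta_t$ bounds the probability that a trajectory from $Q_t^C$ contains any wrong step, for every $C$.

### 4.3 A Toy Example

Take $M=2$, $N=100$ and a homogeneous model with $\delta=0.8$. A Markov iteration raises $\delta_{t,1}$ by about $(1-\delta^2)\delta^{99}\approx10^{-10}$.

Now reset only at step 1. The remaining 99 steps act as one step whose accuracy equals that of the first, so

$$
\delta_{t+1,1}=\frac{2\delta_{t,1}}{1+\delta_{t,1}^2}.
$$

Two iterations give $0.8\to0.976\to0.9997$, and the recursion does not involve $N$. Once step 1 is reliable, step 2 can be treated in the same way. The next theorem shows that repair spreads along the chain even when the resets are random.

### 4.4 Main Theorems

**Theorem 4.3 (Policy Improvement and Convergence with Rare Resets).** Let Assumptions 4.1 and 4.2 hold, and let $0<\lambda\le1$. Suppose that each rollout, with probability $\lambda$, is reset at one uniformly random position:

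$$
P_t=(1-\lambda)Q_t+\frac{\lambda}{N-1}\sum_{n=1}^{N-1}Q_t^{\{n\}}\qquad(t\ge1).
$$

Then $J(P_t)$ is nondecreasing for $t\ge1$ and tends to $1$. Moreover, $\theta_t\le\varepsilon$ for all

$$
t\ \ge\ \frac{4MN}{\lambda\delta^2}\Big(N+\log\frac2\varepsilon\Big).
$$

*Proof.* See Appendix A.2.

The limit is the ground-truth law, which is Markov. Here the Markov property is an outcome of training.

**Theorem 4.4 (Which Steps Are Repaired).** Let Assumptions 4.1 and 4.2 hold. For any schedule, let $\mathcal R$ be the set of positions that lie in infinitely many $C_t$.

(a) If $n\in\mathcal R$, then $y_{t,n}\to1$.

(b) If $n\in[N-1]\setminus\mathcal R$, then $\sup_t y_{t,n}<1$.

(c) If every $C_t$ is contained in $\mathcal R$, then $Q_t$ converges to $P_0$ conditioned on $S_n=S_0$ for all $n\in\mathcal R\cup\{N\}$.

*Proof.* See Appendix A.3.

For example, let $P_0$ be homogeneous, let $k$ divide $N$, and always reset at the multiples of $k$. By (c) and identity (3) below,

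$$
1-\delta_{t,n}\ \longrightarrow\ (1-\delta)\,\frac{1-\delta^{k-1}}{1+(M-1)\delta^k}.
$$

So fixed chunks remove a fraction of the wrong transitions that is exponentially small in $k$. Randomly shifting the chunk boundaries in each iteration removes all of them.

**Theorem 4.5 (Convergence Speed at Every Reset Rate).** Let Assumptions 4.1 and 4.2 hold with $P_0$ homogeneous. Put each position in each $C_t$ independently with probability $r\in(0,1]$, and let $\beta=\max(\delta,1-r)$. For each $\eta\in(0,1)$ there is $K=K(M,\delta,\varepsilon,\eta)$ such that, for all $N\ge K$, all $r$ and all $t\ge1$,

$$
\mathbb E\,T_\varepsilon\le\frac{KN\log N}{r\,\beta^{N}},
\qquad
\Pr(T_\varepsilon\le t)\le t\cdot\min\big(2r,\ N^K\beta^{(1-\eta)N}\big).
$$

Consequently, for fixed $M,\delta,\varepsilon$:

(a) For fixed $r$, $\frac1N\log T_\varepsilon\to\log(1/\beta)$ in probability.

(b) For $r=r(N)$, $\mathbb E\,T_\varepsilon$ is polynomially bounded if and only if $N^{-O(1)}\le r\le O(\log N/N)$.

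*Proof.* See Appendix A.4.

**Theorem 4.6 (A Nearly Optimal Schedule).** Let Assumptions 4.1 and 4.2 hold with $P_0$ homogeneous.

(a) For $n=1,\dots,N-1$ in turn, use $C_t=\{n\}$ for $j=\lceil\log_2(\frac2\delta\log\frac{2N}\varepsilon)\rceil$ iterations. Then $T_\varepsilon\le1+(N-1)j$.

(b) Every schedule has $T_\varepsilon\ge\big(\lfloor N/2\rfloor\log(1/\delta)-\log2\big)/\log(2M)$.

*Proof.* See Appendix A.5.

### 4.5 Finitely Many Rollouts

We now drop Assumption 4.2. Each iteration draws $L$ independent rollouts, and the model is fitted to the empirical law of the accepted ones. A context that is absent from the data keeps its previous conditional law.

**Theorem 4.7 (Exponential Separation in Rollouts).** Let Assumption 4.1 hold with $P_0$ homogeneous. Fix $M$ and $\delta$, and let $N$ be large.

(a) There is $c=c(M,\delta)>0$ such that, for all $L$ and $T$, the Markov algorithm satisfies $\max_{t\le T}J(P_t)\le\frac1M+e^{-cN}$ with probability at least $1-3LTe^{-cN}$.

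(b) With $L=N^3$, there is a fixed schedule of $O(N\log\log N)$ iterations after which, with probability $1-o(1)$, the support of the data is exactly the set of $M$ ground-truth trajectories.

*Proof.* See Appendix A.6.

### 4.6 General Pre-trained Models

We restore exact fitting, drop Assumption 4.1, and enlarge the task. A question is now $q=(x_0,a_1,\dots,a_N)$. The state $x_0$ is uniform on $[M]$ and independent of the instruction string $(a_1,\dots,a_N)$, which has any finitely supported law. Let $\mu$ be the law of $q$. The correct states are $x_n=\pi_{n,a_n}(x_{n-1})$, where each $\pi_{n,a}$ is a permutation of $[M]$.

A trajectory is accepted if $S_N=x_N$. After a reset at $n$, the model keeps $S_n$ and the unused instructions $a_{>n}$. A rollout with this one reset therefore has the law

$$
\mu(q)\,Q(s_{\le n}\mid q)\,Q(s_{>n}\mid S_n=s_n,\ a_{>n}).
$$

A single instruction string gives back the task of Section 3.

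Let $P_0(\cdot\mid q)$ be any law that gives the correct trajectory positive probability. For $n\in[N-1]$, define

$$
p_n(s\mid q)=P_0\big(S_n=s\mid q,\ S_i=x_i\text{ for all }i<n,\ S_N=x_N\big),
\qquad p_*=\min_{n,q}p_n(x_n\mid q)>0 .
$$

Let $\bar p_n(s\mid q)$ be the maximum of $p_n(s\mid q')$ over the questions $q'$ that have the same $x_{n-1}$ and $a_{\ge n}$ as $q$. For a Markov pre-trained model, or a single instruction string, $\bar p_n=p_n$. For $s\ne x$, put

$$
E_{n,z}(x,s)=\mathbb E_\mu\big[\bar p_n(s\mid q)\mid x_n=x,\ a_{>n}=z\big].
$$

**Assumption 4.8 (Majority condition).** There is $\gamma>0$ such that, for all $n,z,x$,

$$
\sum_{s\ne x}E_{n,z}(x,s)\le\tfrac12-\gamma
\qquad\text{and}\qquad
\sum_{s\ne x}E_{n,z}(s,x)\le\tfrac12-\gamma .
$$

**Theorem 4.9 (Sufficient Conditions on General Pre-trained Models).** Let Assumptions 4.2 and 4.8 hold. For $n=1,\dots,N-1$ in turn, run one iteration with no reset and then $j$ iterations with a reset at $n$. For some

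$$
j=O\Big(\sqrt{\gamma^{-1}\log(2/p_*)}+\log\Big(N\log\frac{M}{\varepsilon\gamma p_*}\Big)\Big),
$$

with an absolute implied constant, the final model generates the entire correct trajectory with probability at least $1-\varepsilon$ on every question.

*Proof.* See Appendix A.7.

The margin $\gamma>0$ cannot be dropped. For $M=2$, the uniform model satisfies the condition with $\gamma=0$. It does so both for a task and for the task obtained by exchanging the two states at step 1. These tasks have the same question–answer pairs and different correct trajectories.

### 4.7 Comparison with Sharpening and Advantage Conditions

Take $M=2$ and i.i.d. instructions. On a set of instructions of probability $0.49$, let the pre-trained model take the wrong step with probability $0.999$. On the others, let it take the right step with probability $0.999$. Let its last step be a fair coin.

Greedy decoding gets all intermediate steps right with probability $0.51^{N-1}$. Every intermediate choice has zero advantage under $P_0$, so a guarantee that assumes a positive advantage at initialization does not apply. Yet Assumption 4.8 holds with $\gamma=0.009$. Theorem 4.9 repairs every step, including the confidently wrong ones, in $O(N\log N)$ iterations.

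## 5 Limitations and Possible Extensions

### 5.1 Tabular Fitting

We prove nothing about neural networks and report no experiments. Theorem 4.9 counts iterations, and its tables grow with the number of questions. Our bound on rollouts covers only homogeneous symmetric models. For those models greedy decoding is already correct, so Theorems 4.5–4.7 compare self-training procedures and do not show that the task is hard.

### 5.2 Forms of Forgetting

Our resets hide the initial state. If the retained context determined the answer without $S_n$, an exact learner could ignore $S_n$. Theorem 4.5 uses one reset set for all rollouts of an iteration, and Theorem 4.3 allows at most one reset per rollout. Multiple resets drawn separately for each rollout, and sliding windows, are not covered.

## 6 Conclusion

In the symmetric RL-STaR model, a step is repaired exactly when it is, infinitely often, the only link between the question and the answer. The Markov assumption imposes this on all steps at once, which makes learning exponentially slow. Imposing it rarely reaches the same limit in polynomial time. Under a majority condition, resets also repair steps that the pre-trained model gets confidently wrong.

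## A Appendix: Proofs of Theorems

### A.1 A Proposition for Proving the Main Theorems

A *network* is a finite multigraph with edge weights $w_e\in(0,1]$. It contains labeled vertices $0,\dots,N$ and, for each $n$, an edge $\{n-1,n\}$ of weight $\delta_{0,n}$. Color its vertices from $[M]$ with probability proportional to $\prod_{e=uv}P[w_e](s_u,s_v)$. The law of the labeled colors is a *network law*.

$P_0$ is the law of the path. Every network law is invariant under permutations of the colors. Hence each $S_a$ is uniform, and $S_b$ given $S_a$ has the kernel $P[\rho(a,b)]$.

We use the following standard facts (Edwards and Sokal, 1988; Fortuin et al., 1971; see Grimmett, 2006, Chapters 1 and 3). Put $p_e=Mw_e/(1+(M-1)w_e)$. Choose a set $\omega$ of open edges with probability

$$
\phi(\omega)\propto M^{\#\text{components}(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e).
$$

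- Coloring the components independently and uniformly gives the coloring above. Hence $\rho(a,b)=\phi(a\leftrightarrow b)$, the probability that an open path joins $a$ and $b$.
- Given all other edges, $e$ is open with probability $w_e$ or $p_e$, and $w_e\le p_e$.
- (FKG) Increasing functions of $\omega$ are nonnegatively correlated.

Write $P^+$ for $P$ conditioned on $S_0=S_N$.

**Proposition A.1.** Let $P$ and $Q$ be network laws.

(i) $\rho_P(n-1,n)\ge\delta_{0,n}$, and $\rho_P(a,c)\ge\rho_P(a,b)\rho_P(b,c)$ for all $a,b,c$.

(ii) $Q^C$ is a network law. If $a=a_0<\dots<a_k=b$ lists $a$, the resets strictly between $a$ and $b$, and $b$, then
$$\rho_{Q^C}(a,b)=\prod_i\rho_Q(a_{i-1},a_i)\le\rho_Q(a,b).$$

(iii) $P^+$ is a network law, $\rho_{P^+}(0,n)\le M(\rho_P(0,n)+\rho_P(n,N))$, and
$$
\rho_P(a,b)\le\rho_{P^+}(a,b)\le\rho_P(a,b)+\frac{M\rho_P(0,N)}{\rho_P(a,b)}. \tag{2}
$$

(iv) Let $P=Q^C$, and let $a<b$ lie in $C\cup\{0,N\}$. Put $\alpha=\rho_P(a,b)$ and $\alpha'=\rho_P(0,a)\rho_P(b,N)$. Then
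$$
1-\rho_{P^+}(a,b)=\frac{(1-\alpha)(1-\alpha')}{1+(M-1)\alpha\alpha'}. \tag{3}
$$

(v) If $n\in[N-1]$ lies in exactly $j$ of $C_1,\dots,C_{t-1}$, then $1-y_{t,n}$ and $1-\delta_{t,n}$ are at least $\kappa^{2^j}$. Here $\kappa>0$ depends only on $M$, $\delta_{0,n}$ and $\delta_{0,n+1}$.

*Proof.* (i) The path edge is open with probability at least $\delta_{0,n}$. The second claim follows from FKG.

(ii) Take one copy of the network for each segment, and keep only that segment's labels in it. Identify the two vertices labeled $c$, for each $c\in C$. Summing over the unlabeled colors gives a weight proportional to $\prod_iQ(s_{c_{i-1}},\dots,s_{c_i})$, and hence to (1). Under $Q^C$, the states $S_{a_0},\dots,S_{a_k}$ form a Markov chain with kernels $P[\rho_Q(a_{i-1},a_i)]$. This gives the product formula, and (i) gives the inequality.

(iii) Conditioning adds an edge $\{0,N\}$ of weight $1$, which is always open. On the old edges, the new measure is
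$$\phi^+\propto\phi\cdot\big(1+(M-1)\mathbf 1\{0\leftrightarrow N\}\big).$$
FKG gives the lower bound in (2).

Put $\Delta=\rho_P(0,N)$. For every event $B$ on the old edges,
$$\phi^+(B)\le M\phi(B)\qquad\text{and}\qquad\phi^+(B)\le\phi(B)+(M-1)\Delta .$$
The first bound, with $B=\{n\leftrightarrow0\}\cup\{n\leftrightarrow N\}$, gives the claim on $\rho_{P^+}(0,n)$.

Let $F$ be the event that one of $a,b$ is joined to $0$ and the other to $N$. A connection between $a$ and $b$ in the new network requires $\{a\leftrightarrow b\}\cup F$ in the old one. By FKG,
$$\phi(F)\,\rho_P(a,b)\le\phi(F\cap\{a\leftrightarrow b\})\le\Delta .$$
Therefore $\rho_{P^+}(a,b)\le\rho_P(a,b)+\Delta/\rho_P(a,b)+(M-1)\Delta$, which implies (2).

(iv) We have $P(S_a=u,S_b=v,S_0=S_N)=\frac1MP[\alpha](u,v)P[\alpha'](v,u)$. Sum over $u\ne v$ and divide by the sum over all $u,v$.

(v) Conditioning, and resets at other positions, do not change the weights of the edges at vertex $n$. A reset at $n$ doubles these edges. So $n$ has $2^j$ edges of weight $\delta_{0,n}$ and $2^j$ of weight $\delta_{0,n+1}$. All are closed with probability at least $\prod_e(1-p_e)=\kappa^{2^j}$, and then $n$ is isolated. ∎

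By (ii) and (iii), under any schedule every $Q_t$ is a network law and every $\delta_{t,n}$ is nondecreasing in $t$.

### A.2 Proof of Theorem 4.3

**Structure.** The expression $Q^{\{n\}}(s)=M\,Q(s_0,\dots,s_n)\,Q(s_n,\dots,s_N)$ is bilinear in its two factors. Gluing two networks at $n$, as in Proposition A.1(ii), gives a network. So, by induction, every $Q_t$ is a mixture of network laws.

Fix $t$ and drop it from the notation. The law $Q$ is obtained by drawing a random partition of $\{0,\dots,N\}$ and coloring its blocks independently and uniformly. The number $y_n$ is the probability that $n$ lies in the block of $0$. Also $y_n\ge\delta y_{n-1}$, because this linear inequality holds in each component of the mixture.

**The update.** Let $\nu=\lambda/(N-1)$ and $\chi_n=\mathbf 1\{S_n=S_0\}$. Put $d_n=\frac{1-y_n}M+y_n\chi_n$. For every $i$,

$$
Q^{\{n\}}(S_i=S_0=S_N)=\mathbb E_Q[\chi_i\,d_n].
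$$

For $i\le n$, this holds because the prefix has its $Q$-law and, given the prefix, $S_N$ has law $P[y_n](S_n,\cdot)$. For $i\ge n$, the suffix has its $Q$-law, $S_0$ given the suffix has law $P[y_n](S_n,\cdot)$, and $S_N=S_0$ under $Q$.

Let $D=\sum_n(1-y_n^2)$ and $Y=\sum_ny_n\chi_n$, with sums over $[N-1]$. Averaging over the reset and conditioning on acceptance gives

$$
J=1-\nu\,\frac{M-1}M\,D,
\qquad
y_i'-y_i=\frac{M}{M-1}\cdot\frac\nu J\,\operatorname{Cov}_Q(\chi_i,Y),
$$

where primes denote the next iteration. By convexity of the square,

$$
D-D'\ge2\sum_iy_i(y_i'-y_i)\ge\frac{2M\nu}{M-1}\operatorname{Var}_Q(Y).
$$

**The variance.** Given the partition, the variance of $Y$ is

$$
\frac{M-1}{M^2}\sum_{\text{blocks }B\not\ni0}\Big(\sum_{n\in B}y_n\Big)^2 .
$$

Dropping the nonnegative cross terms and averaging over the partition gives

$$
D-D'\ge\frac{2\nu}M\sum_ny_n^2(1-y_n).
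$$

If some $y_n<\frac12$, the first such $n$ has $y_n\ge\delta/2$, so the last sum is at least $\delta^2/8$. Otherwise the sum is at least $D/8$. With $c=\nu\delta^2/(4M)\le\frac18$, we obtain

$$
D'\le D-c\min(1,D).
$$

So $J$ is nondecreasing and tends to $1$. Since $D\le N-1$ at $t=1$, we have $D\le\varepsilon/2$ whenever $t\ge(N+\log(2/\varepsilon))/c$. Finally, a union bound gives $1-\delta_{t,n}\le(1-y_{n-1})+(1-y_n)$, so $\theta_t\le2D$. ∎

### A.3 Proof of Theorem 4.4

(a) Write $\mathcal R=\{n_1<\dots<n_k\}$ and $n_0=0$. For large $t$ we have $C_t\subseteq\mathcal R$. From then on, $b_{t,i}=\rho_{Q_t}(n_{i-1},n_i)$ is nondecreasing by Proposition A.1(ii) and (iii). Call its limit $b_i$.

Suppose that $b_1=\dots=b_{i-1}=1$. Then $y_{t,n_{i-1}}\to1$ by Proposition A.1(i). At each large $t$ with $n_i\in C_t$, identity (3) gives

$$
1-y_{t+1,n_i}\le(1-b_{t,1}\cdots b_{t,i})(1-\delta^N).
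$$

Also $b_{t+1,i}\ge y_{t+1,n_{i-1}}\,y_{t+1,n_i}$. In the limit, $1-b_i\le(1-b_i)(1-\delta^N)$, so $b_i=1$. By induction all $b_i$ equal $1$, and hence $y_{t,n_i}\to1$.

(b) This is Proposition A.1(v).

(c) A vertex of $[N-1]$ that is never reset has only its two path edges. So the conditional law of these coordinates, given those in $\mathcal R\cup\{0,N\}$, is the same under $Q_t$ and $P_0$. Now apply (a). ∎

### A.4 Proof of Theorem 4.5

**Upper bound when $\beta=\delta$.** Here $r\ge1-\delta$. With probability at least $r^2$, both $n-1$ and $n$ lie in $C_t\cup\{0,N\}$. In that case (3) multiplies $1-\delta_{t,n}$ by at most $1-\delta^N$. Thus
$$\mathbb E\,\theta_t\le N(1-r^2\delta^N)^{t-1}.$$
Markov's inequality gives $\mathbb E\,T_\varepsilon=O(\delta^{-N}\log N)$.

**Upper bound when $\beta=1-r$.** Let $g_{t,n}=1-\prod_{i\le n}\delta_{t,i}$, which is nonincreasing in $t$.

Suppose that $\max C_t=n$. Both $\rho_{P_t}(0,n)$ and $\rho_{P_t}(n,N)=y_{t,n}$ are at least $1-g_{t,n}$. So (3) gives $1-y_{t+1,n}\le g_{t,n}^2$. Since $\delta_{t+1,n}\ge y_{t+1,n-1}\,y_{t+1,n}$, it follows that

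$$
g_{t+1,n}\le2g_{t,n-1}+g_{t,n}^2 .
$$

Put $\sigma_n=4^{n-N}\min(\varepsilon,\delta/8)$. Suppose that $g_{t,n-1}\le\sigma_{n-1}$, which always holds for $n=1$. Then $g=g_{t,n}\le1-\delta/2$, and each iteration with $\max C_t=n$ gives $g'\le\sigma_n/2+g^2$.

While $g\ge\frac14$, such an iteration lowers $g$ by at least $\delta/16$. Afterwards, $g'\le\max(\sigma_n,2g^2)$. So $O(\log N)$ such iterations give $g\le\sigma_n$.

Each iteration has $\max C_t=n$ with probability at least $r\beta^N$. Treating $n=1,\dots,N-1$ in turn therefore takes expected time $O(N\log N/(r\beta^N))$. At the end, since $\delta_{t,N}=y_{t,N-1}$,
$$\theta_t\le\sum_{n=1}^{N-1}\sigma_n+\sigma_{N-1}\le\varepsilon .$$

**First lower bound.** By Proposition A.1(v), each position that has never been reset contributes at least $\kappa$ to $\theta_t$. For large $N$, the event $T_\varepsilon\le t$ thus requires at least $N/2$ resets. The expected number of resets is at most $rtN$, so $\Pr(T_\varepsilon\le t)\le2rt$.

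**Second lower bound.** Let $h=\lceil\eta N/4\rceil$, and call a segment *long* if its length exceeds $h$. Let $\ell_t$ be the total length of the long segments of $C_t$, with $\ell_0=0$. Define $A_0=1$ and

$$
A_t=\max_{0<b-a\le h}\frac{\rho_{Q_t}(a,b)}{\delta^{\,b-a}},
\qquad
Z_t=\min\big(1,\ \delta^{N-\ell_t-2h}\big).
$$

Suppose that $A_t\le1+1/N$. Bounding the correlation of each long segment by $1$, Proposition A.1(ii) gives $\rho_{P_t}(0,N)\le e\,\delta^{N-\ell_t}$. Also $\delta^{b-a}\le\rho_{P_t}(a,b)\le A_t\delta^{b-a}$ for $0<b-a\le h$. Both statements hold for $t=0$ as well. Hence (2) gives

$$
A_{t+1}\le A_t+eM\delta^{N-\ell_t-2h}.
$$

If $\sum_{s<t}Z_s<1/(eMN)$, induction shows that $A_s\le1+1/N$ for all $s\le t$. Then $\theta_s\ge N(1-\delta)-1>\varepsilon$ for $1\le s\le t$. Therefore

$$
\Pr(T_\varepsilon\le t)\le eMN\sum_{s=0}^{t-1}\mathbb E Z_s .
$$

There are at most $4/\eta$ long segments, so there are at most $(N+1)^{8/\eta}$ possible families of them. A given family of $j$ segments with total length $\ell$ occurs with probability at most $(1-r)^{\ell-j}\le\beta^{\ell-j}$. On that event $Z_s\le\beta^{N-\ell-2h}$, whatever the sign of the exponent. For large $N$,

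$$
\mathbb E Z_s\le(N+1)^{8/\eta}\beta^{N-2h-4/\eta}\le(N+1)^{8/\eta}\beta^{(1-\eta)N},
$$

and $Z_0$ obeys the same bound. This proves the second lower bound.

**Consequences.** Statement (a) follows because $\eta$ is arbitrary. For (b), the upper bound gives sufficiency. Conversely, if $\mathbb E\,T_\varepsilon$ is polynomially bounded, the lower bounds force $1/r$ and $\beta^{-N}$ to be polynomially bounded. The latter means $r=O(\log N/N)$. ∎

### A.5 Proof of Theorem 4.6

(a) A single reset at $n$ preserves $\rho(0,m)$ for $m\le n$ and $\rho(m,N)$ for $m\ge n$. By (2), every $y_{t,m}$ is therefore nondecreasing. By (3), $1-y_{t+1,n}\le(1-y_{t,n})^2$.

Once $y_{t,n-1}\ge\frac12$, we have $y_{t,n}\ge\delta/2$. Then $j$ resets at $n$ give
$$1-y_{t,n}\le\exp(-2^j\delta/2)\le\varepsilon/(2N).$$
Induct on $n$ and use $\theta_t\le2\sum_n(1-y_{t,n})$.

(b) Let $m=\lfloor N/2\rfloor$. Proposition A.1(ii) and (iii) give $y_{1,m}\le2M\delta^m$ and $y_{t+1,m}\le2My_{t,m}$. On the other hand, $\theta_t\le\frac12$ implies $y_{t,m}\ge\prod_{i\le m}\delta_{t,i}\ge\frac12$. ∎

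### A.6 Proof of Theorem 4.7

**Part (a).** Let $R_1,\dots,R_N$ be the current transition tables, and let $h=\lfloor N/2\rfloor$. Draw random maps $f_n:[M]\to[M]$, with all values $f_n(u)\sim R_n(u,\cdot)$ independent. Let $A$ be the probability that $f_h\circ\dots\circ f_1$ is not constant. Let $B$ be the same probability for $f_N\circ\dots\circ f_{h+1}$.

Both $A$ and $B$ are affine in each row of each table. The rows of $R_1\cdots R_h$ are within total variation distance $A$ of one another, and likewise for the second half with $B$. In particular, $J\le\frac1M+A$.

Under $P[\delta]$, two distinct states merge in one step with probability $(1-\delta^2)/M$. So initially $A,B\le a^2$, where
$$a=M\Big(1-\frac{1-\delta^2}M\Big)^{h/2}.$$

Compare one iteration with an ideal iteration in which $S_N$ is drawn from the first row of $R_{h+1}\cdots R_N$, independently of the first half. The two can be coupled so that their accepted first halves agree, except with probability at most $LB$.

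In the ideal iteration, given the accepted questions, the first halves are independent Markov chains. Given their states up to step $n-1$, the refitted rows of $R_n$ are independent, and their means are the old rows. Taking expectations for $n=h,\dots,1$ in turn shows that the new value of $A$ has mean $A$.

For the second half, use an ideal iteration that draws $S_h$ from the first row of $R_1\cdots R_h$, independently of the question. The coupling fails with probability at most $LA$. Acceptance now has probability $1/M$ independently of the second half. The same argument shows that the new value of $B$ has mean $B$.

Let $X_t=A_t+B_t$ as long as no coupling has failed, and $X_t=0$ afterwards. Then $X_t$ is a nonnegative supermartingale with $X_0\le2a^2$. It ever exceeds $a$ with probability at most $2a$. The probability that the first coupling failure occurs within $T$ iterations, from a state with $X_t\le a$, is at most $LTa$. Outside these two events, $J(P_t)\le\frac1M+a$ for all $t\le T$. Since $a\le e^{-cN}$ for a suitable $c$ and large $N$, this proves (a).

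**Part (b).** Put $\xi=N^{-1.1}$ and $j=\lceil\log_2\log N\rceil+j_0$. The constants $j_0$ and $\ell\ge2$ are chosen below.

The schedule has stages $n=1,\dots,N-1$. If $N-n\ge\ell$, stage $n$ begins with a *refresh*, which is one iteration with $C=[N-1]$. The initial sample from $P_0$ serves as the refresh of stage 1. Every stage then runs $j$ iterations with $C=\{n\}$. The refreshes keep the finite set of suffixes diverse.

The *type* of a trajectory in stage $n$ is $(S_0,S_n)$. Let $W$ be the matrix of type frequencies in the data, and let $\mathcal K=\{P[\alpha]/M:\delta\le\alpha\le1\}$.

*Claim.* There are constants $\zeta_0>0$ and $j_0$ with the following property. Suppose that $W$ is within $\zeta_0$ of $\mathcal K$ before the $j$ iterations, and fix $O(N)$ events determined by $(S_n,\dots,S_N)$. Then, with probability $1-O(N^{-1.4})$, after these iterations:

1. only the types $(x,x)$ remain, each with frequency $\frac1M\pm\xi$;
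2. within each type $(x,x)$, the frequency of each fixed event has changed by at most $j\xi$.

*Proof of the claim.* An accepted rollout has the type law

$$
\Phi(W)(x,s)\ \propto\ \frac{W(x,s)^2}{\sum_{s'}W(x,s')\,\sum_{x'}W(x',s)} .
$$

Given its type, its suffix is a uniform draw from the old trajectories of that type. Near $\mathcal K$, the acceptance probability and the diagonal entries of $\Phi(W)$ are bounded below. By Hoeffding's inequality, all the sampling errors concerned are at most $\xi$, except with probability $e^{-\Omega(N^{0.8})}$. This gives item 2, provided $W$ stays near $\mathcal K$, as we now check.

The map $\Phi$ is Lipschitz near $\mathcal K$. By (3), it sends $P[\alpha]/M$ to $P[\alpha']/M$ with $1-\alpha'\le(1-\alpha)^2$. So for small $\zeta_0$ and large $N$, a constant number of iterations keeps $W$ near $\mathcal K$ and brings it into any prescribed neighborhood of $I/M$.

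If $W$ has diagonal entries at least $1/(2M)$ and small off-diagonal mass $g$, then $\Phi(W)$ has off-diagonal mass $O(g^2)$ and diagonal entries $\frac1M+O(g)$. Hence $g'\le O(g^2)+\xi$, and $g\le2\xi$ after $\log_2\log N+O(1)$ iterations.

One further iteration gives $g=O(N^{-2.2})$, by the Chernoff bound. In the next, the expected number of accepted off-diagonal rollouts is $O(N^{-1.4})$. Once $g=0$, we have $\Phi(W)=I/M$. This gives item 1 and proves the claim.

Steps that are correct throughout the data stay correct in later iterations. It therefore suffices to verify the hypothesis of the claim at every stage.

*Stages with a refresh.* Let $R_i$ be the tables used in the refresh of stage $n$. By induction, $R_i=I$ for $i<n$. Put

$$
\zeta_n=\max_{i\ge n}\|R_i-P[\delta]\|_\infty,\qquad B_{a,b}=R_{a+1}\cdots R_b,\qquad m=N-n,\qquad\tau=\tfrac{1+\delta}2,
$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. Note that $\zeta_1=0$.

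Suppose that $\zeta_n$ is below a small constant. Then the entries of $R_n,\dots,R_N$ are bounded below, and the rows of a product of $k$ of these tables differ by $O(\tau^k)$. Since $(R_i-P[\delta])P[\delta]^k=\delta^k(R_i-P[\delta])$, telescoping gives

$$
\|B_{n,N}-P[\delta^m]\|_\infty\le\frac{\zeta_n}{1-\delta}. \tag{4}
$$

The type law after the refresh is proportional to $R_n(x,s)B_{n,N}(s,x)$. By (3) and (4), it is within $O(\zeta_n)$ of $\mathcal K$, so the claim applies.

Empirical tables carry the empirical law of $S_{n-1}$ to that of $S_N$, which is within $\xi$ of uniform by the previous stage. For $n=1$, the tables preserve the uniform law. In either case some average of the rows of $B_{n,N}$ is within $\xi$ of uniform. Hence $B_{n,N}(x,x)=\frac1M+O(\xi+\tau^m)$.

Apply Hoeffding's inequality to the refresh, and then the claim, to the events $\{S_{i-1}=u,S_i=w\}$ for $i>n$. At the end of the stage, such an event has frequency

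$$
\sum_x\frac{B_{n,i-1}(x,u)\,R_i(u,w)\,B_{i,N}(w,x)}{M\,B_{n,N}(x,x)}+O(j\xi)
=R_i(u,w)\,(B_{i,N}B_{n,i-1})(w,u)+O(j\xi+\tau^m).
$$

The matrix $B_{i,N}B_{n,i-1}$ is a product of $m-1\ge1$ tables. Its entries are bounded below and vary with $w$ by $O(\tau^m)$. Normalizing over $w$ gives

$$
\zeta_{n+1}\le\zeta_n+O(j\xi+\tau^{N-n}),
$$

with constants independent of $\ell$. Since $Nj\xi=o(1)$, we get $\zeta_n\le O(\tau^\ell)+o(1)$. A large constant $\ell$ closes the induction.

*The remaining stages.* Now let $R_i$ denote the tables of the last refresh, at stage $N-\ell$. From that stage on, apply item 2 to all of the at most $M^{\ell+1}$ suffixes.

By induction, at the start of each later stage $n$, the empirical law of $(S_{n-1},\dots,S_N)$ is within $o(1)$ of the following law: $S_{n-1}=x$ is uniform, and the rest is the $R$-chain conditioned to end at $x$. The induction step conditions on $S_n=x$, an event whose probability is bounded below.

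The type matrix of this law is $R_n(x,s)B_{n,N}(s,x)/(MB_{n-1,N}(x,x))$. As in (4), it is within $O(\zeta_{N-\ell})$ of $\mathcal K$, so the claim applies again.

Over all stages, the failure probability is $O(N^{-0.4})$. ∎

### A.7 Proof of Theorem 4.9

Call a law of $(S_n,\dots,S_N)$ *good for $(q,n)$* if $S_N=x_N$ almost surely and the following holds for each $m$ with $n\le m<N$. Given $S_i=x_i$ for $n\le i<m$, the state $S_m$ equals $x_m$ with probability at least $p_*$, and equals each $s\ne x_m$ with probability at most $\bar p_m(s\mid q)$.

The good laws form a convex set that depends on $q$ only through $(x_{n-1},a_{\ge n})$. Conditioning a good law for $(q,n)$ on $S_n=x_n$ gives a good law for $(q,n+1)$.

Put $\eta_n=(p_*/5)^{N-n}\min(\varepsilon,\gamma/(2M))$. We prove the following statement by induction on $n$.

> Before stage $n$, for every $q$, we have $Q(\cdot\mid q)\ge(1-\eta_n)G_q$ for some law $G_q$ that is correct before step $n$ and good for $(q,n)$ from step $n$ on.

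For $n=1$ it holds by the definition of $p_n$. For $n=N$ it is the theorem.

**The update in stage $n$.** The iteration without a reset leaves each $Q(\cdot\mid q)$ unchanged and makes $\mu$ the law of the question. Call the resulting law $\tilde Q$.

Fix $z=a_{>n}$. For the current data law $Q$, define

$$
u(s\mid q)=Q(S_n=s\mid q),\qquad
U(s\mid x)=\mathbb E_\mu[u(s\mid q)\mid x_n=x,z],\qquad
d(x\mid s)=Q(x_n=x\mid S_n=s,z).
$$

After a reset, the suffix is drawn from an accepted trajectory of some question with the same $z$. Given $z$, the answer is a bijective function of $x_n$. So the rollout is accepted exactly when that question has the same $x_n$ as $q$. Therefore

$$
Q'(q,s)\ \propto\ \mu(q)\,Q(s_{\le n}\mid q)\,d(x_n\mid s_n)\,Q(s_{>n}\mid s_n,x_n,z). \tag{5}
$$

The laws $Q(s_{<n}\mid q,s_n)$ and $Q(s_{>n}\mid s_n,x_n,z)$ do not change. Since $x_n$ is uniform given $z$ under $\mu$,

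$$
u'(s\mid q)\propto u(s\mid q)\,d(x_n\mid s),
\qquad
d'(x\mid s)\propto U(s\mid x)\,d(x\mid s).
$$

**Convergence within the stage.** Let

$$
o=\max_q\frac{1-u(x_n\mid q)}{u(x_n\mid q)},
\qquad
b=\max_x\frac{1-d(x\mid x)}{d(x\mid x)},
\qquad
\omega=\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma},
$$

where $q$ ranges over the questions with $a_{>n}=z$.

Under $\tilde Q$, we have $u(s\mid q)\le\bar p_n(s\mid q)+\eta_n$ for $s\ne x_n$. By Assumption 4.8, the off-diagonal row and column sums of $U$ are at most $(1-\gamma)/2$. Also $d(x\mid s)\propto U(s\mid x)$ under $\tilde Q$. So initially $b\le\omega$ and $o\le2/p_*$.

For $s\ne x$, we have $d(x\mid s)\le1-d(s\mid s)\le b/(1+b)$, while $d(x\mid x)\ge1/(1+b)$. Hence the error odds of every question are multiplied by at most $b$. In particular, while $b\le1$, no $U(x\mid x)$ decreases. The same comparison with $U$ in place of $d$ gives

$$
o'\le ob,\qquad b'\le b\min(\omega,o).
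$$

After $i$ iterations, $o\le(2/p_*)e^{-\gamma i^2}$. Thus $o\le\frac12$ after $\lceil\sqrt{\gamma^{-1}\log(4/p_*)}\rceil$ iterations. Since $o'b'\le(ob)^2$, another $1+\lceil\log_2\log_2(1/\eta_1)\rceil$ iterations give $o\le\eta_1\le\eta_n$. We take $j$ to be this total.

**Passing to the next stage.** By (5), at the end of the stage the first $n$ steps for question $q$ are all correct with probability

$$
u(x_n\mid q)\cdot\tilde Q(S_{<n}=x_{<n}\mid q,\ S_n=x_n).
$$

Given this event, the suffix has the law $\tilde Q(s_{>n}\mid S_n=x_n,\ x_n,\ z)$.

For any question $q'$, the part $(1-\eta_n)G_{q'}$ gives mass at least $p_*/2$ to the event that $S_n$ is correct. The remainder has total mass $\eta_n$. After conditioning on that event, the remainder therefore has share at most $2\eta_n/p_*$.

It follows that the displayed probability is at least $(1-\eta_n)(1-2\eta_n/p_*)$. The suffix law is an average of these conditioned laws over questions with the same $(x_n,z)$. By convexity, it dominates $1-2\eta_n/p_*$ times a good law for $(q,n+1)$.

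The total loss is at most $\eta_n+4\eta_n/p_*\le\eta_{n+1}$, which completes the induction. ∎
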